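# Inertial Projection Algorithms for Common Nonmonotone Equilibrium Problems with a Minty Solution: Finite Length in Euclidean Space and the Sharp Threshold 1/3 in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much inertia the parallel projection algorithm with Armijo linesearch tolerates when its summability safeguard is removed. The bifunctions are assumed to be convex in the second variable, to be jointly weakly continuous and to have a common Minty solution. In $\mathbb R^d$, any inertial parameters with $\sup_n|\theta_n|<1$ give a sequence of finite length that converges to a common solution. In an infinite-dimensional Hilbert space, a constant parameter $\theta\in[0,1)$ gives weak convergence on all such problems if and only if $\theta\le 1/3$. The first result rests on a finite length theorem for sequences in $\mathbb R^d$ that follow nested convex sets only approximately. This theorem also shows that the Kurdyka–Łojasiewicz hypothesis in the descent theorem of Attouch, Bolte and Svaiter is unnecessary for proper lower semicontinuous convex functions on $\mathbb R^d$ that attain their minimum.

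**MSC:** 47J25; 52A20; 65K10; 90C25; 90C33

**Keywords:** nonmonotone equilibrium problems; inertial term; nested convex sets; finite length; descent methods

## 1. Introduction

Let $H$ be a real Hilbert space and let $C\subset H$ be nonempty, closed and convex. Given $f_1,\dots,f_N:H\times H\to\mathbb R$ with $f_i(x,x)=0$, the common equilibrium problem asks for $x^*\in C$ with

$$f_i(x^*,x)\ge 0\quad\text{for all }x\in C,\ i=1,\dots,N. \tag{1.1}$$

Its Minty counterpart asks for $\hat x\in C$ with

$$f_i(x,\hat x)\le 0\quad\text{for all }x\in C,\ i=1,\dots,N. \tag{1.2}$$

We write $CS_M$ for the solution set of (1.2). No monotonicity is required. We assume only the following.

(A1) Each $f_i(x,\cdot)$ is convex.

(A2) If $x_k\rightharpoonup x$ and $y_k\rightharpoonup y$, then $f_i(x_k,y_k)\to f_i(x,y)$. In $\mathbb R^d$ this is ordinary continuity.

(A3) $CS_M\neq\emptyset$.

Extending work of Ye and He [1] on variational inequalities, Dinh and Kim [2] treated the case $N=1$. Their method uses an Armijo linesearch to separate $x_n$ from the Minty solutions by a half-space. It intersects all the half-spaces found so far with $C$ to obtain a set $C_{n+1}$, and puts $x_{n+1}=P_{C_{n+1}}(x_n)$.

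To speed this method up, Iyiola, Ogbuisi and Shehu [3] replaced the last step by

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=P_{C_{n+1}}(w_n). \tag{1.3}$$

Kankam, Wongjak, Kotcharerg and Cholamjiak [4] gave a parallel version for (1.1). Both papers impose the safeguard

$$0\le\theta_n\le\theta<1,\qquad \theta_n\|x_n-x_{n-1}\|^2\le\epsilon_n,\qquad \sum_n\epsilon_n<\infty. \tag{1.4}$$

This condition goes back to Alvarez and Attouch [5]. It reduces the inertia whenever the steps are not already small, which is when inertia is wanted. Without it, the Lyapunov argument of [5] needs $\theta<1/3$. For inertial fixed point iterations, plane rotations show that restrictions of this kind are necessary [6].

We ask which inertial parameters are admissible in (1.3) without (1.4). Under (A1)–(A3), the answer depends on the dimension.

1. In $\mathbb R^d$, every choice with $\sup_n|\theta_n|<1$ is admissible. The iterates satisfy $\sum_n\|x_{n+1}-x_n\|<\infty$ and converge to a solution of (1.1) (Theorem 3.7).
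2. In infinite dimension, a constant $\theta\in[0,1)$ gives weak convergence on all problems exactly when $\theta\le1/3$. For larger $\theta$, the iterates can grow exponentially on a Lipschitz variational inequality (Theorem 3.8).

By the second statement, no dimension-free inequality can prove the first. We derive it from the following geometric result (Theorem 3.6).

*Let $C_1\supset C_2\supset\cdots$ be closed convex subsets of $\mathbb R^d$ with a common point, and let $x_n\in C_n$. If*

$$\|x_{n+1}-x_n\|\le\theta\|x_n-x_{n-1}\|+M\operatorname{dist}(x_n,C_{n+1}) \tag{1.5}$$

*for all $n$, with fixed $\theta\in[0,1)$ and $M\ge1$, then $\{x_n\}$ has finite length.*

For exact projections ($\theta=0$, $M=1$) the sequence is self-contracted, and the conclusion is known. It follows from the mean width method of Manselli and Pucci [7] and of Daniilidis, David, Durand-Cartagena and Lemenant [8]. That theory has been extended to an arbitrary fixed norm [9] and to certain relaxations of self-contractedness [10], and applied to algorithms in [11]. Condition (1.5) allows steps that are far from being projections, and the distance to a common point may increase. Our proof keeps the idea of averaging a support function. It adds a penalty that moves with the iterate and an induction on the dimension of the set of approximate normals.

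The geometric result also applies to descent methods. Attouch, Bolte and Svaiter [12] proved finite length for a broad class of such methods under the Kurdyka–Łojasiewicz property, which can fail even for smooth convex functions in the plane [13]. Theorem 4.1 removes this hypothesis for proper lower semicontinuous convex functions on $\mathbb R^d$ with a minimizer. We know of no earlier proof of this fact.

Other modifications of the method of [2] converge strongly without inertia [14, 15]. Inertial shrinking methods that always project the fixed point $x_0$, as in [16], allow large parameters, but there the extrapolated point only selects the next half-space. For Lipschitz variational inequalities in $\mathbb R^d$ with a Minty solution, an ellipsoid method runs in polynomial time [17]. These results do not address the iteration (1.3), and we make no claim to improve on the complexity in [17].

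## 2. Preliminaries and Lemmas

Let $K\subset H$ be nonempty, closed and convex. The metric projection $P_K$ is nonexpansive, and for $w\in H$ and $z\in K$,

$$\langle w-P_Kw,z-P_Kw\rangle\le0,\qquad \|P_Kw-z\|^2\le\|w-z\|^2-\|P_Kw-w\|^2. \tag{2.1}$$

For a bifunction $f$ with $f(z,z)=0$, put

$$\partial_2f(z,z)=\{u\in H: f(z,y)\ge\langle u,y-z\rangle\ \text{for all }y\in H\}.$$

**Lemma 2.1.** Let $f$ satisfy (A1), (A2) and $f(x,x)=0$ for all $x$.

1. The sets $\partial_2f(z,z)$ are nonempty, and they are uniformly bounded when $z$ ranges over a bounded set.
2. Let $w\in C$ and $\rho>0$, and let $y$ minimize $f(w,\cdot)+\frac\rho2\|\cdot-w\|^2$ over $C$. Then

$$f(w,x)-f(w,y)\ge\rho\langle w-y,x-y\rangle\quad\text{for all }x\in C. \tag{2.2}$$

In particular,

$$f(w,y)\le-\rho\|w-y\|^2, \tag{2.3}$$

and $\rho\|w-y\|\le\|u\|$ for every $u\in\partial_2f(w,w)$.

*Proof.* A continuous convex function has a subgradient everywhere. By (A2) and weak sequential compactness, $f$ is bounded on bounded sets. A nonzero $u\in\partial_2f(z,z)$ satisfies $\|u\|\le f(z,z+u/\|u\|)$, which proves part 1.

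Inequality (2.2) is the optimality condition for $y$, and $x=w$ gives (2.3). The last bound follows from (2.3) and $f(w,y)\ge\langle u,y-w\rangle$. ∎

**Lemma 2.2** (Opial; see [18]). Let $K\subset H$ be nonempty. Suppose that $\|x_n-z\|$ converges for every $z\in K$ and that every weak sequential cluster point of $\{x_n\}$ lies in $K$. Then $\{x_n\}$ converges weakly to a point of $K$.

**Definition 2.3.** Let $M\ge1$. For $x_0,\dots,x_T,z\in\mathbb R^d$, put $K_k=\operatorname{conv}\{x_k,\dots,x_T,z\}$. We call $(x_0,\dots,x_T;z)$ an *$M$-chain* if

$$\|x_{k+1}-x_k\|\le M\operatorname{dist}(x_k,K_{k+1})\qquad(0\le k<T).$$

For integers $0\le a\le b\le T$, define the *length*, the *excess* and the set of *approximate normals* of the interval $[a,b]$ by

$$\ell(a,b)=\sum_{k=a}^{b-1}\|x_{k+1}-x_k\|,\qquad E(a,b)=\max_{a\le k\le b}\operatorname{dist}(x_k,K_b),$$

$$S(a,b)=\{u:\ \|u\|\le1,\ \langle u,y-x_b\rangle\le\ell(a,b)\text{ for all }y\in K_b\}.$$

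The set $S(a,b)$ is compact and convex, and it contains $0$.

**Lemma 2.4.** Every $M$-chain has the following properties.

1. If $[p,q]\subset[a,b]$, then $E(p,q)\le E(a,b)$ and $S(p,q)\subset S(a,b)$.
2. Every point of $K_a$ lies within distance $E(a,b)$ of $K_b$.
3. If $\ell(a,b)>0$, there are $k\in[a,b]$ and a unit vector $u_0\in S(a,b)$ such that $\langle u_0,x_k-y\rangle\ge E(a,b)$ for all $y\in K_b$.

*Proof.* The inequality in part 1 follows from $K_b\subset K_q$. For $u\in S(p,q)$ and $y\in K_b$, we have

$$\langle u,y-x_b\rangle\le\ell(p,q)+\|x_q-x_b\|\le\ell(a,b),$$

which gives the inclusion. Part 2 holds because $\operatorname{dist}(\cdot,K_b)$ is convex.

In part 3 some step is nonzero, so $E(a,b)>0$ by the chain condition and part 1. Choose $k$ attaining the maximum and put $u_0=(x_k-P_{K_b}x_k)/E(a,b)$. The required inequality follows from (2.1). It also gives $\langle u_0,y-x_b\rangle\le\langle u_0,x_k-x_b\rangle\le\ell(a,b)$ for $y\in K_b$, so $u_0\in S(a,b)$. ∎

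## 3. Main results

We first state the method without the safeguard.

**Algorithm 3.1.** Choose $\rho>0$, $\eta\in(0,1)$, real numbers $\theta_n$ and points $x_0,x_1\in C$. Put $C_1=C$ and $n=1$.

**Step 1:** Put $w_n=x_n+\theta_n(x_n-x_{n-1})$ and $\bar w_n=P_C(w_n)$.

**Step 2:** For each $i=1,\dots,N$, compute

$$y_n^i=\operatorname*{argmin}_{y\in C}\Big\{f_i(\bar w_n,y)+\frac\rho2\|y-\bar w_n\|^2\Big\},\qquad r_n^i=\|y_n^i-\bar w_n\|.$$

**Step 3:** For each $i$ with $r_n^i=0$, put $B_n^i=H$. For each other $i$, try $t=1,\eta,\eta^2,\dots$ in turn. At each trial put $z=(1-t)\bar w_n+ty_n^i$ and choose $u\in\partial_2f_i(z,z)$. Accept the first trial with

$$\langle u,\bar w_n-y_n^i\rangle\ge\frac\rho2(r_n^i)^2. \tag{3.1}$$

Denote the accepted values by $t_n^i,z_n^i,u_n^i$, and put $B_n^i=\{x:\langle u_n^i,x-z_n^i\rangle\le0\}$.

**Step 4:** Put $C_{n+1}=C_n\cap\bigcap_{i=1}^NB_n^i$ and $x_{n+1}=P_{C_{n+1}}(w_n)$. Increase $n$ by one and return to Step 1.

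Throughout, we write $s_n=\|x_n-x_{n-1}\|$.

**Remark 3.2.** Besides dropping (1.4), we have adjusted the algorithm of [4] in three ways.

1. The bifunctions are evaluated at $P_C(w_n)$, because (1.2) gives no information outside $C$. This changes nothing when $w_n\in C$.
2. The boundary of $B_n^i$ passes through $z_n^i$, as in [2]. The formula printed in [4] has $y_n^i$ there, but the subgradient inequality applies at $z_n^i$.
3. The stopping test is omitted. If all $r_n^i$ vanish, then $\bar w_n$ solves (1.1) by (2.2), and one may stop.

The next lemma follows the usual linesearch analysis [2, 4].

**Lemma 3.3.** Assume (A1)–(A3).

1. Algorithm 3.1 is well defined, and $CS_M\subset C_n$ for all $n$.
2. If $|\theta_n|\le1$, $s_n\to0$ and $x_n\rightharpoonup p$, then $p$ solves (1.1).

*Proof.* Fix $i$ and drop it from the notation. A rejected trial $(t,z,u)$ satisfies

$$f(z,y_n)\ge\langle u,y_n-z\rangle=-(1-t)\langle u,\bar w_n-y_n\rangle\ge-\frac\rho2r_n^2. \tag{3.2}$$

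If every trial were rejected, letting $t\to0$ would contradict (2.3). Since $z_n\in C$, each $\hat x\in CS_M$ satisfies $\langle u_n,\hat x-z_n\rangle\le f(z_n,\hat x)\le0$. This proves part 1.

For part 2, note that $p\in C$ and $\|\bar w_n-x_n\|\le s_n$, so $\bar w_n\rightharpoonup p$. By Lemma 2.1, the points $y_n$ and $z_n$ are bounded, and $\|u_n\|\le G$ for some $G$. When $r_n>0$, inequality (3.1) and $x_{n+1}\in B_n$ give

$$\frac\rho2t_nr_n^2\le\langle u_n,\bar w_n-z_n\rangle\le\langle u_n,\bar w_n-x_{n+1}\rangle\le G(s_n+s_{n+1}). \tag{3.3}$$

Suppose that $r_n\to r>0$ along a subsequence. Then $t_n\to0$ along it, and we may assume that $y_n\rightharpoonup y$. For large $n$ the trial $t_n/\eta$ was rejected, and these trial points converge weakly to $p$. By (A2), inequality (3.2) gives $f(p,y)\ge-\rho r^2/2$, whereas (2.3) gives $f(p,y)\le-\rho r^2$. This contradiction shows that $r_n\to0$.

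Hence $y_n\rightharpoonup p$. Passing to the limit in (2.2) gives $f(p,x)\ge0$ for all $x\in C$. ∎

The following estimate is the key step. It says that an $M$-chain cannot travel far unless the convex hull of its future shrinks by a comparable amount.

**Lemma 3.4.** Define

$$c_0=\frac1{2M},\qquad c_j=\frac{c_{j-1}}{40\,j!}\Big(\frac{c_{j-1}^2}{64}\Big)^j\quad(j\ge1).$$

Every $M$-chain in $\mathbb R^d$ satisfies $E(a,b)\ge c_d\,\ell(a,b)$ for all $a\le b$.

*Proof.* Call $[a,b]$ *$j$-flat* if there is a linear subspace $V$ of dimension $j$ such that $\operatorname{dist}(u,V)\le c_j$ for all $u\in S(a,b)$. Every interval is $d$-flat. It therefore suffices to prove, by induction on $j=0,\dots,d$, that

$$[a,b]\text{ is $j$-flat}\quad\Longrightarrow\quad E(a,b)\ge c_j\,\ell(a,b). \tag{3.4}$$

If $[a,b]$ is $0$-flat, then $S(a,b)$ contains no unit vector. So $\ell(a,b)=0$ by Lemma 2.4(3), and (3.4) holds.

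Now assume (3.4) for $j-1$, and let $[a,b]$ be $j$-flat with subspace $V$. Write $c=c_{j-1}$ and $\kappa=c_j$. Then $c\le1/(2M)$ and $\kappa\le c/40$.

Let $\mu$ be the uniform probability measure on the unit ball of $V$. For $x\in\mathbb R^d$ and a nonempty compact set $K$, define

$$\psi(v,x,K)=\max_{y\in K}\big\{\langle v,y\rangle-\kappa\|y-x\|\big\},\qquad\Psi(x,K)=\int\psi(v,x,K)\,d\mu(v).$$

Both functions are nondecreasing in $K$ and $\kappa$-Lipschitz in $x$.

**Step (i): Division into blocks.** Start at $p=a$. If $p=b$ or $[p,b]$ is $(j-1)$-flat, stop. Otherwise let $q>p$ be the least index such that $[p,q]$ is not $(j-1)$-flat. Call $[p,q]$ a *block*, and continue from $q$.

Let $b'$ be the index at which this procedure stops. The induction hypothesis gives

$$c\,\ell(b',b)\le E(b',b)\le E(a,b). \tag{3.5}$$

Fix a block $[p,q]$, and write $\ell=\ell(p,q)$ and $S=S(p,q)$. The interval $[p,q-1]$ is either a single index or $(j-1)$-flat, so $E(p,q-1)\ge c\,\ell(p,q-1)$. The chain condition gives $E(q-1,q)\ge c\,\ell(q-1,q)$. One of these two intervals has length at least $\ell/2$. By Lemma 2.4(1),

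$$E(p,q)\ge c\ell/2. \tag{3.6}$$

**Step (ii): A block has many approximate normals.** Since $S\subset S(a,b)$, every $u\in S$ satisfies $\|u-P_Vu\|\le\kappa$. The block is not $(j-1)$-flat. Hence, for every $(j-1)$-dimensional subspace $V'\subset V$, some point of $P_VS$ has distance greater than $c-\kappa\ge c/2$ from $V'$.

We can therefore choose $v_1,\dots,v_j\in P_VS$ successively, each at distance at least $c/2$ from the span of its predecessors. The convex set $P_VS$ contains the simplex with vertices $0,v_1,\dots,v_j$, whose volume is at least $(c/2)^j/j!$. The unit ball of $V$ has volume at most $2^j$. Thus

$$\mu(P_VS)\ge\frac{(c/4)^j}{j!}. \tag{3.7}$$

**Step (iii): Each block decreases the potential.** We claim that

$$\Psi(x_p,K_p)-\Psi(x_q,K_q)\ge4\kappa\ell. \tag{3.8}$$

This is clear if $\ell=0$. Otherwise, take $k$ and $u_0$ from Lemma 2.4(3) for the interval $[p,q]$, and put

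$$S'=\Big(1-\frac c{16}\Big)u_0+\frac c{16}S\subset S.$$

For $u\in S$ and $y\in K_q$, we have

$$\langle u,x_k-y\rangle=\langle u,x_k-x_q\rangle+\langle u,x_q-y\rangle\ge-2\ell.$$

Combining this with (3.6), we obtain

$$\langle u,x_k-y\rangle\ge\Big(1-\frac c{16}\Big)\frac{c\ell}2-\frac{c\ell}8\ge\frac{c\ell}4\qquad(u\in S',\ y\in K_q). \tag{3.9}$$

Let $u\in S'$ and $v=P_Vu$. Since $\|u-v\|\le\kappa$ and $\|x_k-x_q\|\le\ell$,

$$\begin{aligned}
\langle v,y-x_q\rangle-\kappa\|y-x_q\|&\le\langle u,y-x_q\rangle\qquad(y\in K_q),\\
\langle v,x_k-x_q\rangle-\kappa\|x_k-x_q\|&\ge\langle u,x_k-x_q\rangle-2\kappa\ell.
\end{aligned}$$

As $x_k\in K_p$, these two inequalities and (3.9) show that

$$\psi(v,x_q,K_p)-\psi(v,x_q,K_q)\ge\frac{c\ell}4-2\kappa\ell\ge\frac{c\ell}8\qquad(v\in P_VS').$$

For all other $v$ the difference is nonnegative, because $K_q\subset K_p$. By (3.7),

$$\mu(P_VS')=(c/16)^j\mu(P_VS)\ge\frac{(c^2/64)^j}{j!}.$$

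Integrating and using the definition of $\kappa=c_j$, we get $\Psi(x_q,K_p)-\Psi(x_q,K_q)\ge5\kappa\ell$. Replacing $x_q$ by $x_p$ in the first term costs at most $\kappa\ell$. This proves (3.8).

**Step (iv): Summation.** For $\|v\|\le1$, the function maximized in the definition of $\psi$ is $2$-Lipschitz in $y$. Summing (3.8) over the blocks and using Lemma 2.4(2), we find

$$4\kappa\,\ell(a,b')\le\Psi(x_a,K_a)-\Psi(x_{b'},K_{b'})\le\kappa\,\ell(a,b')+2E(a,b').$$

Together with (3.5), this gives

$$\ell(a,b)\le\Big(\frac2{3\kappa}+\frac1c\Big)E(a,b)\le\frac{E(a,b)}\kappa.$$

So (3.4) holds for $j$. ∎

Lemma 3.4 bounds the length of a chain by its largest distance from $z$. We next show that the initial distance suffices.

**Lemma 3.5.** There is a constant $\Lambda(d,M)$ such that every $M$-chain in $\mathbb R^d$ satisfies $\ell(0,T)\le\Lambda(d,M)\|x_0-z\|$.

*Proof.* Put $R_k=\|x_k-z\|$ and $c=c_d$. Since $z$ belongs to every $K_k$, the chain condition and Lemma 3.4 give

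$$R_{k+1}\le(1+M)R_k,\qquad \ell(0,T)\le c^{-1}\max_kR_k. \tag{3.10}$$

We may therefore assume that $R_0>0$.

Put $\beta=2(1+M)$. Let $m_i$ be the first index with $R_{m_i}\ge\beta^iR_0$, and let $I$ be the largest $i$ for which this index exists. By (3.10), $R_{m_i}\le\beta^{i+1}R_0/2$. Hence the indices $m_i$ increase strictly, and

$$\ell(m_{i-1},m_i)\ge R_{m_i}-R_{m_{i-1}}\ge R_{m_i}/2\qquad(1\le i\le I).$$

By Lemma 3.4, there is $k_i\in[m_{i-1},m_i]$ with

$$\operatorname{dist}(x_{k_i},K_{m_i})\ge cR_{m_i}/2. \tag{3.11}$$

The points $\xi_i=(x_{k_i}-z)/R_{m_i}$ lie in the closed unit ball. If $i<i'$, then $z+R_{m_i}\xi_{i'}$ lies on the segment from $z$ to $x_{k_{i'}}$, and this segment is contained in $K_{m_i}$. So (3.11) gives $\|\xi_i-\xi_{i'}\|\ge c/2$.

A comparison of volumes now yields $I\le(1+4/c)^d$. Since $\max_kR_k<\beta^{I+1}R_0$, the result follows from (3.10). ∎

**Theorem 3.6.** Let $\theta\in[0,1)$ and $M\ge1$. Let $C_1\supset C_2\supset\cdots$ be closed convex subsets of $\mathbb R^d$ with $C_\infty=\bigcap_nC_n\ne\emptyset$. Suppose that $x_0\in\mathbb R^d$, that $x_n\in C_n$ for $n\ge1$, and that (1.5) holds for all $n\ge1$. Then

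$$\sum_{n=1}^\infty\|x_n-x_{n-1}\|\le\Gamma(d,\theta,M)\big(\|x_1-x_0\|+\operatorname{dist}(x_1,C_\infty)\big),$$

where $\Gamma$ depends only on $d$, $\theta$ and $M$. In particular, $\{x_n\}$ converges to a point of $C_\infty$.

*Proof.* Put $\delta_n=\operatorname{dist}(x_n,C_{n+1})$ and $z=P_{C_\infty}(x_1)$. Call $n\ge1$ *active* if $M\delta_n\ge\frac{1-\theta}2s_n$. By (1.5),

$$s_{n+1}\le\frac{2M}{1-\theta}\,\delta_n\ \text{ if $n$ is active},\qquad s_{n+1}\le\frac{1+\theta}2\,s_n\ \text{ otherwise}.$$

Fix $T\ge1$. Let $n_0<\dots<n_{m-1}$ be the active indices smaller than $T$, where $m=0$ is allowed, and put $n_m=T$. With $M'=4M/(1-\theta)^2$, summing geometric series gives

$$\sum_{n=1}^{n_0}s_n\le\frac{2s_1}{1-\theta},\qquad\sum_{n=n_i+1}^{n_{i+1}}s_n\le M'\delta_{n_i}\quad(0\le i<m). \tag{3.12}$$

The convex hull of $x_{n_{i+1}},\dots,x_{n_m},z$ is contained in $C_{n_i+1}$. Therefore

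$$\delta_{n_i}\le\operatorname{dist}\big(x_{n_i},\operatorname{conv}\{x_{n_{i+1}},\dots,x_{n_m},z\}\big)\le\|x_{n_{i+1}}-x_{n_i}\|.$$

By (3.12) and the first of these inequalities, $(x_{n_0},\dots,x_{n_m};z)$ is an $M'$-chain. By (3.12), the second inequality and Lemma 3.5,

$$\sum_{n=n_0+1}^Ts_n\le M'\Lambda(d,M')\|x_{n_0}-z\|\le M'\Lambda(d,M')\Big(\|x_1-z\|+\frac{2s_1}{1-\theta}\Big).$$

Add the first sum in (3.12) and let $T\to\infty$. ∎

We can now remove the safeguard in Euclidean space.

**Theorem 3.7.** Let $H=\mathbb R^d$, assume (A1)–(A3), and let $|\theta_n|\le\theta<1$ for all $n$. Then the sequence generated by Algorithm 3.1 converges to a solution of (1.1), and

$$\sum_{n=1}^\infty\|x_n-x_{n-1}\|\le\Gamma(d,\theta,1)\big(\|x_1-x_0\|+\operatorname{dist}(x_1,CS_M)\big).$$

If, in addition, the $f_i$ are Lipschitz on bounded sets, then $\sum_n\max_i(r_n^i)^3<\infty$.

*Proof.* Since $P_{C_{n+1}}$ is nonexpansive,

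$$s_{n+1}\le\|P_{C_{n+1}}w_n-P_{C_{n+1}}x_n\|+\|P_{C_{n+1}}x_n-x_n\|\le\theta s_n+\operatorname{dist}(x_n,C_{n+1}).$$

By Lemma 3.3(1), $CS_M\subset\bigcap_nC_n$. Theorem 3.6 gives the length bound and convergence, and the limit solves (1.1) by Lemma 3.3(2).

For the last assertion, let $L>0$ be a Lipschitz constant of the $f_i$ on a bounded set containing all the arguments that occur. By (2.3) and (3.2), a rejected trial $t$ satisfies $Lt\,r_n^i\ge\frac\rho2(r_n^i)^2$. Hence

$$t_n^i\ge\min\{1,\ \eta\rho r_n^i/(2L)\}.$$

Since the $r_n^i$ are bounded, (3.3) shows that $(r_n^i)^3$ is at most a constant times $s_n+s_{n+1}$, which is summable. ∎

In infinite dimension the admissible range is smaller. The positive half of the next theorem uses the Lyapunov argument of [5], with one additional observation at the endpoint.

**Theorem 3.8.** Let $H$ be infinite-dimensional, and let $\theta_n=\theta\in[0,1)$ be constant. Fix any $\rho>0$ and $\eta\in(0,1)$.

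1. If $\theta\le1/3$ and (A1)–(A3) hold, then the sequence generated by Algorithm 3.1 converges weakly to a solution of (1.1).
2. If $\theta>1/3$, there are a Lipschitz map $F:H\to H$, starting points $x_0,x_1$ and a number $\lambda>1$ with the following properties. The problem with $C=H$, $N=1$ and $f_1(x,y)=\langle F(x),y-x\rangle$ satisfies (A1)–(A3), and the iterates satisfy $\|x_n\|=\lambda^n$.

*Proof.* **Step (i): Convergence for $\theta\le1/3$.** Let $z\in C_\infty=\bigcap_nC_n$. Put $\phi_n=\|x_n-z\|^2$ and $v_n=x_n-x_{n-1}$. We have the identities

$$\begin{aligned}
\|w_n-z\|^2&=(1+\theta)\phi_n-\theta\phi_{n-1}+\theta(1+\theta)s_n^2,\\
\|x_{n+1}-w_n\|^2&=(1-\theta)s_{n+1}^2-\theta(1-\theta)s_n^2+\theta\|v_{n+1}-v_n\|^2.
\end{aligned}$$

With $\mathcal E_n=\phi_n-\theta\phi_{n-1}+2\theta s_n^2$, the second inequality in (2.1) becomes

$$\mathcal E_{n+1}+(1-3\theta)s_{n+1}^2+\theta\|v_{n+1}-v_n\|^2\le\mathcal E_n.$$

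Thus $\phi_n\le\theta\phi_{n-1}+\mathcal E_1$, so $\{x_n\}$ is bounded. Consequently $\mathcal E_n$ is bounded below and converges.

If $\theta<1/3$, it follows that $s_n\to0$. If $\theta=1/3$, it follows that $v_{n+1}-v_n\to0$. In that case $kv_n=x_{n+k}-x_n+o(1)$ for each fixed $k$. Hence $\limsup_ns_n\le2\sup_n\|x_n\|/k$ for every $k$, and again $s_n\to0$.

Therefore $\phi_n-\theta\phi_{n-1}$ converges, and since $\theta<1$, so does $\phi_n$. Every weak cluster point of $\{x_n\}$ lies in $C_\infty$, because the sets $C_n$ are nested and weakly closed. Lemmas 2.2 and 3.3 now give part 1.

**Step (ii): An expanding sequence for $\theta>1/3$.** For $q\in(0,1)$, $\lambda\ge1$ and integers $k\ge0$, put

$$\Delta_k=q^{k^2}\big(1-q^{2k+1}/\lambda\big),\qquad\sigma_k=\Delta_k-\frac\theta\lambda\Delta_{k+1}.$$

We claim that $q$ and $\lambda>1$ can be chosen so that

$$\sigma_0<0,\qquad\lambda^k\sigma_k\ge\sigma_0\quad\text{for all }k\ge0. \tag{3.13}$$

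The function $t\mapsto1-q^t/\lambda$ is concave and nonnegative on $[0,\infty)$. Hence $\Delta_{k+1}\le\frac{2k+3}{2k+1}\Delta_k$. Choose $k_0\ge1$ such that $\theta(2k+3)\le2k+1$ for $k\ge k_0$. Then $\sigma_k\ge0$ for all $k\ge k_0$, whatever the values of $q$ and $\lambda$.

For $\lambda=1$ and fixed $k$,

$$\lim_{q\uparrow1}\frac{\sigma_k}{1-q}=(1-3\theta)+2k(1-\theta).$$

So we can fix $q$ near $1$ such that $\sigma_0<0$ and $\sigma_k>\sigma_0$ for $1\le k<k_0$. By continuity, the finitely many inequalities $\sigma_0<0$ and $\lambda^k\sigma_k>\sigma_0$ for $1\le k<k_0$ then hold for some $\lambda>1$. This proves (3.13).

Equip $\ell^2(\mathbb Z)$ with the inner product

$$\langle x,y\rangle=\sum_{j,k}q^{(j-k)^2}x(j)y(k).$$

By Poisson summation, the symbol $\sum_kq^{k^2}\cos k\omega$ is a periodized Gaussian, so it is continuous and strictly positive. The new norm is therefore equivalent to the usual one.

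The resulting Hilbert space is isometric to a closed subspace of $H$. It suffices to construct $F$ on this subspace and then compose it with the orthogonal projection.

Let $e_n$ be the coordinate vectors. Put $x_n=\lambda^ne_n$ for $n\ge0$, so that $\|x_n\|=\lambda^n$. For $n\ge1$ put

$$w_n=(1+\theta)x_n-\theta x_{n-1},\qquad a_n=w_n-x_{n+1}.$$

Direct calculation gives $\langle a_n,x_{n+1+k}\rangle=-\lambda^{2n+2+k}\sigma_k$ for $k\ge0$. By (3.13),

$$\langle a_n,x_{n+1}\rangle>0,\qquad\langle a_n,x_m-x_{n+1}\rangle\le0\quad(m\ge n+1). \tag{3.14}$$

**Step (iii): The operator.** Let $\chi(t)=\max\{0,1-4|t|\}$ and $\nu(t)=\min\{1,\max\{0,t\}\}$. Define $F(x)=\rho\sum_{n\ge1}\pi_n(x)a_n$, where

$$\pi_n(x)=\Big[\chi\Big(\frac{x(n)}{\lambda^n}-1-\theta\Big)+\chi\Big(\frac{x(n+1)}{\lambda^{n+1}}-1\Big)\Big]\,\nu\Big(\frac{\langle a_n,x\rangle}{\langle a_n,x_{n+1}\rangle}\Big).$$

If $\pi_n(x)\ne0$, then some coordinate of $x$ is at least $\frac34\lambda^n$. So only finitely many terms are nonzero on a given bounded set. Each $\pi_n$ is a continuous function of three bounded linear functionals. Hence $F$ maps weakly convergent sequences to norm convergent ones, and (A2) holds.

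Condition (A1) is clear. Since $\pi_n(x)\langle a_n,x\rangle\ge0$, we have $\langle F(x),x\rangle\ge0$ for all $x$. Thus $0\in CS_M$.

To see that $F$ is Lipschitz, put $b_n=\lambda^{-n}a_n$. These vectors are shifts of one finitely supported vector. Hence the map $(\alpha_n)\mapsto\sum_n\alpha_nb_n$ is bounded on $\ell^2$, and so is its adjoint $h\mapsto(\langle b_n,h\rangle)_n$. For $h=x-x'$, we have

$$\lambda^n|\pi_n(x)-\pi_n(x')|\le4|h(n)|+4|h(n+1)|+2|\sigma_0|^{-1}|\langle b_n,h\rangle|.$$

The $\ell^2$ norm of the right-hand side, as a sequence in $n$, is at most a constant times $\|h\|$. Therefore $F$ is Lipschitz.

**Step (iv): The algorithm generates $\{x_n\}$.** The scaled coordinates $x(k)/\lambda^k$ take the values $0$ and $1$ at $x_{n+1}$, and the values $0$, $-\theta$ and $1+\theta$ at $w_n$. Also $\theta>1/4$ and $\langle a_n,w_n\rangle\ge\langle a_n,x_{n+1}\rangle$. It follows that

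$$F(w_n)=F(x_{n+1})=\rho a_n.$$

Suppose that the algorithm has produced $x_0,\dots,x_n$, with half-spaces

$$B_k=\{x:\langle a_k,x-x_{k+1}\rangle\le0\}\qquad(1\le k<n).$$

Step 2 gives $y_n=w_n-F(w_n)/\rho=x_{n+1}\ne w_n$. The first trial in Step 3 has $z=x_{n+1}$ and $u=\rho a_n$, so it is accepted. Thus $B_n$ has the same form, and $P_{B_n}(w_n)=x_{n+1}$.

By (3.14), $x_{n+1}$ also lies in $B_1,\dots,B_{n-1}$. Hence $P_{C_{n+1}}(w_n)=x_{n+1}$, which completes the induction. ∎

**Remark 3.9.** 1. Theorem 3.7 fails for $\theta_n=1$. If $f_i=0$ and $C=H$, then $x_n=x_0+n(x_1-x_0)$.

2. The first $d$ points of the sequence in Step (ii) lie in a $d$-dimensional subspace. So for $\theta>1/3$, the constant $\Gamma(d,\theta,1)$ in Theorem 3.6 must grow at least exponentially with $d$.

3. Theorem 3.7 also fails if the old half-spaces are discarded, that is, if $x_{n+1}=P_{C\cap B_n}(w_n)$. Identify $H=C=\mathbb R^2$ with the complex plane, and take the monotone map $F(x)=\mathrm i\alpha\rho x$ with $\alpha>0$. The first trial is accepted, and the iteration becomes

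$$(1+\mathrm i\alpha)x_{n+1}=(1+\theta)x_n-\theta x_{n-1}.$$

It has the solution $x_n=\zeta^{-n}$, where $\zeta$ is the root near $1$ of $\theta\zeta^2-(1+\theta)\zeta+1+\mathrm i\alpha=0$. Expanding in $\alpha$ gives

$$|\zeta|^2=1+\frac{1-3\theta}{(1-\theta)^3}\alpha^2+O(\alpha^3).$$

This solution is unbounded when $1/3<\theta<1$ and $\alpha$ is small.

## 4. Applications to Convex Minimization

The experiments in [4] concern the minimization of a smooth convex function plus a nonsmooth one. Theorem 3.6 applies directly to descent methods for such problems, because the sublevel sets supply the nested family. Conditions (H1) and (H2) below are the sufficient decrease and relative error conditions of [12].

**Theorem 4.1.** Let $\varphi:\mathbb R^d\to(-\infty,\infty]$ be proper, lower semicontinuous and convex, with $\operatorname{argmin}\varphi\ne\emptyset$. Let $a,b>0$, and let $\{x_n\}_{n\ge0}\subset\operatorname{dom}\varphi$ satisfy, for all $n\ge0$:

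(H1) $\varphi(x_{n+1})+a\|x_{n+1}-x_n\|^2\le\varphi(x_n)$;

(H2) there is $u_{n+1}\in\partial\varphi(x_{n+1})$ with $\|u_{n+1}\|\le b\|x_{n+1}-x_n\|$.

Then $\{x_n\}$ converges to a minimizer of $\varphi$, and

$$\sum_{n=1}^\infty\|x_n-x_{n-1}\|\le\Gamma'\big(\|x_1-x_0\|+\operatorname{dist}(x_1,\operatorname{argmin}\varphi)\big),$$

where $\Gamma'$ depends only on $d$ and $b/a$.

*Proof.* The sets $C_n=\{x:\varphi(x)\le\varphi(x_n)\}$ are closed, convex and nested, and they contain $\operatorname{argmin}\varphi$. For $n\ge1$ and $y\in C_{n+1}$,

$$as_{n+1}^2\le\varphi(x_n)-\varphi(y)\le\langle u_n,x_n-y\rangle\le bs_n\|x_n-y\|.$$

Minimizing over $y$ and using the arithmetic–geometric mean inequality, we get

$$s_{n+1}\le\frac12s_n+\frac b{2a}\operatorname{dist}(x_n,C_{n+1}).$$

Theorem 3.6, with $\theta=1/2$ and $M=\max\{1,b/(2a)\}$, gives the length bound and convergence. Since $u_n\to0$ and the graph of $\partial\varphi$ is closed, the limit is a minimizer. ∎

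Finite dimension is needed here. The proximal point method with constant step satisfies (H1) and (H2), yet it can fail to converge in norm in a Hilbert space [19]. Some quantitative condition on the steps is needed as well, since exact linesearch and exact alternating minimization can fail to converge for smooth convex functions in the plane [20].

We finish with a concrete scheme. Split $x\in\mathbb R^d$ into blocks $x^1,\dots,x^J$, and let

$$\varphi(x)=h(x)+\sum_{j=1}^Jg_j(x^j).$$

Here $h$ is convex with an $L$-Lipschitz gradient, and each $g_j$ is proper, lower semicontinuous and convex. Take $x_0,x_1\in\operatorname{dom}\varphi$, and write

$$v_n=x_n-x_{n-1},\qquad x_{n,j}=(x_{n+1}^1,\dots,x_{n+1}^{j-1},x_n^j,\dots,x_n^J).$$

For $j=1,\dots,J$ in turn, compute

$$x_{n+1}^j=\operatorname*{argmin}_\xi\Big\{g_j(\xi)+\langle\nabla_jh(x_{n,j})-\gamma_nv_n^j,\xi\rangle+\frac12\langle A_{n,j}(\xi-x_n^j),\xi-x_n^j\rangle\Big\}. \tag{4.1}$$

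**Corollary 4.2.** Suppose that $\varphi$ has a minimizer. Let the $A_{n,j}$ be symmetric matrices with eigenvalues in a fixed interval $[\alpha,\beta]$, and let $|\gamma_n|\le\gamma<\alpha-L/2$. Then the sequence (4.1) has finite length and converges to a minimizer of $\varphi$.

*Proof.* The optimality condition in (4.1) is

$$\gamma_nv_n^j-\nabla_jh(x_{n,j})-A_{n,j}v_{n+1}^j\in\partial g_j(x_{n+1}^j). \tag{4.2}$$

Put $2\tau=\alpha-L/2$. Apply the subgradient inequality given by (4.2) at $x_n^j$, add the descent lemma for $h$, and sum over $j$. This gives

$$\varphi(x_{n+1})+2\tau s_{n+1}^2\le\varphi(x_n)+\gamma s_ns_{n+1}.$$

As in [21], consider the convex function $\Phi(x,x')=\varphi(x)+\tau\|x-x'\|^2$ on $\mathbb R^{2d}$, which has a minimizer. For $X_n=(x_n,x_{n-1})$ we obtain

$$\Phi(X_{n+1})+(\tau-\gamma/2)\|X_{n+1}-X_n\|^2\le\Phi(X_n).$$

By (4.2), there is $u\in\partial\varphi(x_{n+1})$ with $\|u\|\le(L\sqrt J+\beta)s_{n+1}+\gamma s_n$. Then

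$$(u+2\tau v_{n+1},\,-2\tau v_{n+1})\in\partial\Phi(X_{n+1}),$$

and the norm of this vector is at most a constant times $\|X_{n+1}-X_n\|$. So Theorem 4.1 applies to $\Phi$ and $\{X_n\}$. ∎

With $\gamma_n=0$, the scheme (4.1) includes cyclic block proximal gradient descent and the variable metric forward–backward method. The standard convergence theorems for their iterates assume the Kurdyka–Łojasiewicz property [12, 22] or a summability condition on the changes of the metric [23]. For convex problems in $\mathbb R^d$, Corollary 4.2 needs neither.

## 5. Conclusion

Under (A1)–(A3), the parallel inertial projection algorithm needs no summability safeguard in $\mathbb R^d$ as long as $\sup_n|\theta_n|<1$. In infinite dimension, the constant parameters in $[0,1)$ that work for every problem form exactly the interval $[0,1/3]$. The finite length theorem behind the first statement also gives convergence of every descent sequence satisfying (H1) and (H2) for a proper lower semicontinuous convex function on $\mathbb R^d$ with a minimizer.

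Our length constants grow very rapidly with $d$, and their true order remains open. The results do not cover parameters $\theta_n\to1$.

## References

[1] M. Ye, Y. He, A double projection method for solving variational inequalities without monotonicity, Comput. Optim. Appl. 60 (2015) 141–150.

[2] B.V. Dinh, D.S. Kim, Projection algorithms for solving nonmonotone equilibrium problems in Hilbert space, J. Comput. Appl. Math. 302 (2016) 106–117.

[3] O.S. Iyiola, F.U. Ogbuisi, Y. Shehu, An inertial type iterative method with Armijo linesearch for nonmonotone equilibrium problems, Calcolo 55 (2018) 52.

[4] K. Kankam, W. Wongjak, J. Kotcharerg, W. Cholamjiak, Solving common nonmonotone equilibrium problems using a parallel inertial type algorithm with Armijo linesearch, Thai J. Math. 19 (3) (2021) 1096–1111.

[5] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001) 3–11.

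[6] D. Cortild, J. Peypouquet, Krasnoselskii–Mann iterations: inertia, perturbations and approximation, arXiv:2401.16870.

[7] P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, Geom. Dedicata 38 (1991) 211–227.

[8] A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, J. Geom. Anal. 25 (2015) 1211–1239.

[9] E. Stepanov, Y. Teplitskaya, Self-contracted curves have finite length, J. London Math. Soc. 96 (2017) 455–481.

[10] A. Daniilidis, R. Deville, E. Durand-Cartagena, Metric and geometric relaxations of self-contracted curves, J. Optim. Theory Appl. 182 (2019) 81–109.

[11] A. Böhm, A. Daniilidis, Ubiquitous algorithms in convex optimization generate self-contracted sequences, J. Convex Anal. 29 (2022) 119–128.

[12] H. Attouch, J. Bolte, B.F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods, Math. Program. 137 (2013) 91–129.

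[13] J. Bolte, A. Daniilidis, O. Ley, L. Mazet, Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, Trans. Amer. Math. Soc. 362 (2010) 3319–3363.

[14] L. Deng, R. Hu, Y. Fang, A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces, arXiv:2006.04022.

[15] B.V. Dinh, T.T.H. Thanh, B.T. Tuyen, J.-S. Chen, The variants of projection extragradient algorithms for nonmonotone equilibrium problems in Hilbert spaces, Optim. Lett. (2026), doi:10.1007/s11590-026-02328-3.

[16] B. Tan, Z. Zhou, X. Qin, Accelerated projection-based forward-backward splitting algorithms for monotone inclusion problems, arXiv:2004.04326.

[17] I. Anagnostides, G. Farina, T. Sandholm, B.H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

[18] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York (2011).

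[19] O. Güler, On the convergence of the proximal point algorithm for convex minimization, SIAM J. Control Optim. 29 (1991) 403–419.

[20] J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, Math. Program. 195 (2022) 553–603.

[21] P. Ochs, Y. Chen, T. Brox, T. Pock, iPiano: inertial proximal algorithm for nonconvex optimization, SIAM J. Imaging Sci. 7 (2014) 1388–1419.

[22] J. Bolte, S. Sabach, M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, Math. Program. 146 (2014) 459–494.

[23] P.L. Combettes, B.C. Vũ, Variable metric forward–backward splitting with applications to monotone inclusions in duality, Optimization 63 (2014) 1289–1318.
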